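# Loyal Followers Without Communities: Distance Centrality on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The leader-follower algorithm of Shah and Zaman builds communities around the local maxima of distance centrality, which it calls loyal followers. We ask what it finds in a network that has no communities. For a uniformly random $d$-regular graph with $d\ge3$ fixed and $n\to\infty$ nodes, we prove that distance centrality fluctuates on the scale $\sqrt{n\log n}$ and converges locally to an explicit Gaussian field on the $d$-regular tree. As a result, the algorithm declares a positive limiting fraction of the nodes to be loyal followers and reports linearly many communities. For cubic graphs the fraction is $\frac18-\frac{3}{4\pi}\arcsin\frac38\approx3.32\%$. We also determine the stability of these spurious followers under $k=o(n)$ random edge swaps. They persist when $k\ll n/\log n$, decorrelate completely when $k\gg n/\log n$, and follow an explicit crossover in between.

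## 1 Introduction

The distance centrality $D(v)$ of a node is the sum of its distances to all other nodes. Shah and Zaman [1] observed that a member of a clique with no outside contacts is a local maximum of $D$. Their algorithm therefore treats every local maximum as evidence of a community. To judge this evidence, one needs to know how often local maxima occur by chance.

Random regular graphs are a natural test. Every node has the same degree, and almost every node sees the same tree around it, so a score computed from a bounded neighborhood is constant on almost all nodes. Distance centrality depends on the whole graph, however, and the algorithm responds to every difference between neighbors, no matter how small. Its output is decided by the joint fluctuations of $D$ at nearby nodes.

### 1.1 Prior work

The guarantee in [1] covers networks partitioned into cliques that each have a loyal follower. A later version [2] treats overlapping communities in chordal graphs. Guimerà, Sales-Pardo and Amaral [3] showed that modularity finds apparent communities in random graphs. Karrer, Levina and Newman [4] proposed testing communities by perturbing the edges, an idea related to noise sensitivity [5].

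For random regular graphs, the diameter was determined in [6], and the law of a typical distance follows from [7]. The mean and variance of that distance are computed in [8], and an approximate distribution of eccentricities is derived in [9]. The doubly exponential profile in Section 4.5 is the one found in [7], [8]. These works address $D$ on the scale $n$, which is too coarse to compare neighbors.

The closest work in mechanism is that of Bollobás [10] and of Mossel and Sun [11]. They distinguish the nodes of a random regular graph using neighborhoods of radius slightly above $\frac12\log_{d-1}n$, where cycles begin to appear. We measure the accumulated effect of all cycles from that radius onward.

For irregular networks, Evans and Chen [12] relate distance centrality to degree. Exarchakos et al. [13] note that it falls outside the usual local convergence theory of centrality measures. Gaussian fields on the regular tree are known to describe eigenvectors of random regular graphs [14], [15], [16]. We know of no earlier limit theorem for the joint fluctuations of distance centrality on these graphs, or for its local maxima.

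### 1.2 Our contributions

We give three results for each fixed $d\ge3$. First, we find the local limit of distance centrality, including its normalizing constant. It is Gaussian, and its covariance is the square of the covariance of the Gaussian wave at the spectral edge $2\sqrt{d-1}$. Second, we obtain the limiting densities of loyal followers and of the communities they seed. Third, we find the joint limit before and after $o(n)$ random edge swaps, which identifies $n/\log n$ as the scale on which the followers change.

## 2 The algorithm and the null model

### 2.1 Followers and seeded communities

In a connected graph let $D(v)=\sum_u\operatorname{dist}(u,v)$. The algorithm of [1] declares the nodes in
$$\mathcal F=\{v: D(v)\ge D(u)\text{ for all neighbors }u\text{ of }v\}$$
to be loyal followers, and all other nodes to be leaders. The leaders, in order of increasing $D$, then claim their unclaimed neighboring followers. We say that a leader who claims a follower *seeds* a community. The last step of the algorithm places the remaining leaders and keeps every seeded community.

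A true community in the sense of [1] is a clique with a member who has no outside neighbors. In a $d$-regular graph it must be a component $K_{d+1}$, so a connected $d$-regular graph with more than $d+1$ nodes has none.

Throughout, $d\ge3$ is fixed, $dn$ is even, and $G$ is a uniformly random simple $d$-regular graph on $n$ nodes. It is connected with high probability. We write
$$q=d-1,\qquad N=dn,\qquad L=\log_q n,\qquad \beta=\frac d{d-2}.$$

To perform $k$ *random swaps*, choose $k$ disjoint pairs of half-edges uniformly, and in each pair exchange the nodes to which the two half-edges are attached. Call the resulting graph $G'$ and its follower set $\mathcal F'$.

### 2.2 The limiting field

Let $\mathbb T$ be the $d$-regular tree with root $o$, and let $\mathbb T_K$ be the ball of radius $K$ around $o$. Put
$$\Xi(\ell)=\Big(1+\frac{d-2}{d}\,\ell\Big)q^{-\ell/2}.$$
Let $X$ be the centered Gaussian field on $\mathbb T$ with
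$$\mathbb E X_uX_v=\Xi(\operatorname{dist}(u,v))^2 .$$
It exists because $\Xi$ is positive definite, by (4) below, and hence so is $\Xi^2$.

The scale of the fluctuations is
$$s_n=\alpha_n\sqrt{\frac{d^2+4q}{4dq}\,nL},\qquad 
\alpha_n=\sum_{r\in\mathbb Z}\frac{\beta q^r}{n}\,e^{-\beta q^r/n}.$$
The factor $\alpha_n$ is a continuous, positive, periodic function of $L$. Thus $s_n$ has order $\sqrt{n\log n}$.

## 3 Main results

**Theorem 1.** *There are deterministic numbers $m_n$ such that $X_n(v)=(D(v)-m_n)/s_n$ converges locally to $X$ in the following sense. Fix $K$. Let $g:\mathbb R^{\mathbb T_K}\to\mathbb R$ be bounded, measurable, invariant under automorphisms of $\mathbb T_K$, and almost surely continuous at $X|_{\mathbb T_K}$. Then*
$$\frac1n\sum_v g\big(X_n|_{B_K(v)}\big)\longrightarrow \mathbb E\,g\big(X|_{\mathbb T_K}\big)$$
*in probability, where the sum is over the nodes whose ball $B_K(v)$ is a tree.*

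Let $p_d$ be the probability that $d$ jointly Gaussian standard variables with common correlation
$$\rho_d=\frac{d^2-6d+6}{2(d-1)^2}$$
are all positive.

**Theorem 2.** *In probability, $|\mathcal F|/n\to p_d>0$, and the number of seeded communities divided by $n$ converges to a constant $\kappa_d\in[p_d/d,\,p_d]$. Moreover $p_d\le 1/(d+1)$, and*
$$p_3=\frac18-\frac3{4\pi}\arcsin\frac38=0.0332\ldots$$

**Theorem 3.** *Suppose that $k=o(n)$ and $4kL/N\to t\in[0,\infty]$. Put*
$$\theta=\frac{e^{-t}-e^{-2t}}t,$$
*with $\theta=1$ at $t=0$ and $\theta=0$ at $t=\infty$. Define $X_n'$ from $G'$ using the same $m_n$ and $s_n$. Then $(X_n,X_n')$ converges locally, in the sense of Theorem 1, to*
$$\big(X,\ \theta X+\sqrt{1-\theta^2}\,X^*\big),$$
*where $X^*$ is an independent copy of $X$. In particular, $|\mathcal F\cap\mathcal F'|/n$ converges in probability to a limit that decreases strictly from $p_d$ at $t=0$ to $p_d^2$ at $t=\infty$.*

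The idea is as follows. Breadth-first search from a node loses growth whenever it closes a cycle. Each radius between $L/2$ and $L$ contributes the same relative variance, of order $1/n$, to the size of the search boundary. Distance centrality responds linearly to the total. The cycles involved have lengths between $L$ and $2L$, which explains why $\theta=\int_1^2e^{-ts}\,ds$.

## 4 Proofs

We treat $G$ and $G'$ together under the assumptions of Theorem 3. Theorem 1 is the case $k=0$. Constants may depend on $d$ and $K$. Set
$$R=\lfloor L-4\log_qL\rfloor,\qquad\text{so that}\qquad q^R\asymp n/L^4.$$

For a node $u$, let $H_r(u)$ be $d$ times the number of nodes at distance greater than $r$ from $u$. Let $S_r(u)$ be the number of half-edges at distance exactly $r$ whose partner is not at distance $r-1$. In the $d$-regular tree, $S_r=dq^r$.

Sections 4.1–4.4 prove a joint central limit theorem for $S_R$. Section 4.5 transfers it to $D$.

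### 4.1 The pairing model

Until Section 4.6 we work in the pairing model [17]. The half-edges are $[n]\times\mathbb Z_d$, and $\omega(v,c)=(v,c+1)$ rotates those at each node. The multigraph $G$ is given by a uniform fixed-point-free involution $\pi$.

Let $\sigma$ be an independent uniform involution with $k$ transpositions. It moves a given half-edge with probability $\varepsilon=2k/N\to0$. The multigraph $G'$ is given by $\pi'=\sigma\pi\sigma$. Note that $(\pi',\sigma)$ has the same law as $(\pi,\sigma)$.

Call nodes $1$ and $2$ the *roots*, and let $\mathcal T$ consist of two copies of $\mathbb T$. Write a node of depth $|z|=j\ge1$ in copy $i$ as $z=(i;c_1,\dots,c_j)$, where $c_1\in\mathbb Z_d$ and $c_2,\dots,c_j\in\mathbb Z_d\setminus\{0\}$. Define the half-edge
$$a_z=\omega^{c_j}\pi\,\omega^{c_{j-1}}\pi\cdots\pi\,\omega^{c_1}(i,0).$$
Let $\varphi(z)$ be the node carrying $\pi a_z$, and let $\varphi$ send the root of copy $i$ to $i$. This is a covering map into $G$.

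Define $\varphi'$ in the same way from $\pi'$. Let $a_z'$ be obtained from the word for $a_z$ by replacing each $\pi$ with $\sigma\pi\sigma$ and then applying $\sigma$ once more. Thus $\{a_z',\pi a_z'\}$ is the pair of $\pi$ that gives the last edge of the corresponding walk in $G'$.

We call $z$ *intact* if each of the $2|z|-1$ occurrences of $\sigma$ in $a_z'$ acts on a fixed point. In that case $a_z'=a_z$.

For fixed $z$, the rooted graph $(G,\varphi(z))$ has the law of $(G,1)$ up to isomorphism. Indeed, by symmetry the starting half-edge may be chosen uniformly, and every word in $\pi$ and $\omega$ permutes the half-edges.

A *reading* is an adaptive sequence of $O(L)$ queries to $\pi$ and $\sigma$, each made at a node already met. Initially only the roots are met. The reading is *generic* if every answer not implied by earlier answers is either a fixed point of $\sigma$ or lies at a new node. The nodes met and the $\pi$-edges found then form a forest $F$. We call $F$ *isolated* if every non-backtracking walk of $G$ of length at most $R$ with both ends in $F$ uses only edges of $F$.

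**Lemma 1.** *A reading is generic with probability $1-O(L^2/n)$. It is generic with an isolated forest with probability $1-O(1/L)$.*

*Proof.* Each query violates genericity with conditional probability $O(L/n)$.

A walk violating isolation leaves $F$ through one of $O(L)$ half-edges and then follows one of at most $q^R$ sequences of rotations. A given such walk reaches a previously met node with probability $O(L^2/n)$. The union bound is $O(L^3q^R/n)=O(1/L)$. ∎

In a generic reading, $F$ remains a forest when the transpositions of $\sigma$ that were found are added as links. The words $\pi a_z$ and $\pi a_z'$ trace non-backtracking paths in this larger forest. For the words that have been read, this gives two facts.

* **(G1)** The edge of $a_z$ lies in a component of $F$ containing a root. The edge of $a_z'$ does so exactly when $z$ is intact.
* **(G2)** The edges of the various $a_z$ and $a_z'$ are distinct, except that $a_z=a_z'$ for intact $z$.

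Call $z$ *regular* if the reading of $\pi a_z,\pi a_z',\pi a_y,\pi a_y'$ is generic for every $y$ with $1\le|y|\le R$. For $1\le|z|\le R$, Lemma 1 gives
$$\mathbb P(z\text{ is not regular})=O(q^RL^2/n)=O(L^{-2}).\tag{1}$$

Lemma 1 also shows that $\mathbb ES_R=(1+o(1))\,dq^R$. The upper bound $dq^R$ is deterministic. For the lower bound, consider the $z$ of depth $R+1$ in the first tree for which the reading of $\pi a_z$ is generic and isolated. They give distinct half-edges $a_z$ counted by $S_R(1)$.

### 4.2 Exposing one edge

For distinct half-edges $e,e'$, let $\pi^{ee'}$ be the *switched* pairing, in which $\{e,\pi e\},\{e',\pi e'\}$ are replaced by $\{e,e'\},\{\pi e,\pi e'\}$. If $\pi e=e'$, nothing changes.

Suppose that a partial pairing $\Gamma$ has been exposed, that $\tau$ half-edges remain, and that we are about to expose $\pi e$. A node is *touched* if it is a root, carries $e$, or carries an exposed half-edge. Let $m$ be the number of unexposed half-edges at touched nodes. The next lemma sharpens the usual switching bound [17] by using symmetry.

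**Lemma 2.** *Let $f(\pi)$ be invariant under permuting the untouched nodes and rotating their half-edges. Suppose that switching two pairs outside $\Gamma$ changes $f$ by at most $B$. Then*
$$\Delta(e'):=\mathbb E[f\mid\Gamma,\pi e=e']-\mathbb E[f\mid\Gamma]=\mathbb E[f(\pi^{ee'})-f(\pi)\mid\Gamma].$$
*We have $|\Delta(e')|\le B$ always, and $|\Delta(e')|\le2Bm/\tau$ when $e'$ is at an untouched node. Consequently, given $\Gamma$,*
$$\mathbb E|\Delta(\pi e)|\le 3Bm/\tau,\qquad \mathbb E\,\Delta(\pi e)^2\le3B^2m/\tau.$$

*Proof.* The map $\pi\mapsto\pi^{ee'}$ is $(\tau-1)$-to-one onto the completions of $\Gamma$ containing $\{e,e'\}$. This gives the identity and the first bound.

By invariance, $\Delta$ takes a single value $\Delta_0$ at untouched nodes. Since $\sum_{e'}\Delta(e')=0$, we have $(\tau-m)|\Delta_0|\le mB$. Adding $m|\Delta_0|\le mB$ gives the second bound. The moment bounds follow because $\pi e$ is at a touched node with probability at most $m/\tau$. ∎

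We explore both graphs at once. Reveal all of $\sigma$, and order $\mathcal T$ by depth, breaking ties in a fixed way. For each non-root $x$ in turn, *round $x$* exposes $\pi a_x$ and then $\pi a_x'$, skipping pairs already known. Each exposure is a *step*.

*Stage $j$*, for $0\le j<R+K$, consists of the rounds with $|x|=j+1$. It has $O(q^j)$ steps, during which $m=O(q^j)$ and $\tau=(1+o(1))N$. Exposing $\pi$ at $e$ is the same as exposing $\pi'$ at $\sigma e$. So exchanging the roles of $G$ and $G'$ only reverses the two steps of each round, and the arguments below apply to both graphs.

Fix $v\in\mathcal T$ with $|v|\le K$, and let $f$ be $S_r(\varphi(v))$ or $H_r(\varphi(v))$ with $r\le R$. This function has the invariance required by Lemma 2, and it is determined by the stages $j<r+K$.

During stage $j\ge K$, the four nodes of a switch are at distance at least $j-K$ from $\varphi(v)$, both before and after the switch. Suppose the switch changes $\min\{\operatorname{dist}(\varphi(v),u),r+1\}$. Then, in one of the two graphs, a shortest path to $u$ of length at most $r$ uses a switched edge. Considering its part after the last such edge gives:

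* **(S)** Only half-edges within $G$-distance $r-j+K$ of the four nodes can change their contribution to $f$.

Hence we may take $B=O(q^{r-j})$, and this bound is trivial for $j<K$. By Lemma 2, each stage contributes $O(q^{2r}/n)$ to the variance of the Doob martingale of $f$. Therefore
$$\operatorname{Var}S_r+\operatorname{Var}H_r=O(Lq^{2r}/n)\qquad(r\le R).\tag{2}$$

### 4.3 The effect of closing a cycle

We first compute the effect of a switch in a forest.

**Lemma 3.** *In a forest of $d$-regular trees, perform the switch that joins $e$ to $e'$, and let $v$ be a node.*

*(a) If $e$ and $e'$ are not both in the tree of $v$, then $S_R(v)$ does not change.*

*(b) Suppose that both are in the tree of $v$, both point away from $v$, and neither lies beyond the other. Let $\ell\le2R-2$ be the sum of the distances from $v$ to their nodes. Then $S_R(v)$ decreases by $q^{R-\lfloor\ell/2\rfloor}+q^{R-\lceil\ell/2\rceil}$.*

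*Proof.* In (a), the component of $v$ is still a $d$-regular tree.

In (b), it has exactly one cycle. Breadth-first search from $v$ differs from that in a tree only where its two fronts meet on this cycle. If $\ell$ is even, they meet in an edge between two nodes at distance $\ell/2$, so two half-edges at that distance have no descendants. If $\ell$ is odd, they meet in a node at distance $(\ell+1)/2$, which supplies $q-1$ outgoing half-edges in place of $2q$. Both cases give the stated loss. ∎

Call $j$ a *middle stage* if $L/2\le j\le R-K-2$. For $|x|=j+1$, the frontier in round $x$ is
$$A(x)=\{y>x:\operatorname{parent}(y)<x\}.$$
It consists of the later nodes of depth $j+1$ and the children of the earlier ones.

For $|v|\le K<|x|$, put
$$\psi_v(x)=q^{(|x|-\operatorname{dist}(v,x))/2},$$
with $\psi_v(x)=0$ if $v$ and $x$ are in different trees. This is bounded and depends on $x$ only through its ancestor at depth $K$. Within one tree, $|x|-\operatorname{dist}(v,x)$ always has the parity of $|v|$.

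By Lemma 3, joining in $\mathcal T$ the half-edges that lead to $x$ and to $y\in A(x)$ decreases $S_R(v)$ by
$$\lambda_v(x,y)=q^{R-j}\,\psi_v(x)\psi_v(y)\times\begin{cases}2,&|y|=j+1,\\ d/q,&|y|=j+2.\end{cases}\tag{3}$$

Consider a step of round $x$ that exposes $\pi e$. Let $\Delta_v(e')$ be the Doob increment of $f=S_R(\varphi(v))$ when the answer is $e'$. Define
$$w_v(e')=-\lambda_v(x,y)\quad\text{if } e=a_x \text{ and } e'=a_y\text{ for some }y\in A(x),$$
using the first such $y$, and let $w_v(e')=0$ otherwise. Define $\Delta_v'$ and $w_v'$ likewise for $G'$, using $\varphi'$ and $a'$. All four functions are known before the step and are $O(q^{R-j})$.

**Lemma 4.** *Uniformly over the steps of middle stages $j$,*
$$\mathbb E\sum_{e'}\big(\Delta_v(e')-w_v(e')\big)^2=o(q^{2R-j}).$$
*The sum is over unexposed $e'\ne e$, and is zero if the step is skipped. The same bound holds for $\Delta_v'-w_v'$.*

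*Proof.* At untouched nodes $w_v=0$. By Lemma 2, these nodes contribute $O(q^{2R}/n)=o(q^{2R-j})$.

Apart from $O(1)$ exceptions arising in the current round, which contribute $O(q^{2R-2j})$, every remaining $e'$ is at an endpoint of an edge exposed in some round $z<x$. It therefore has one of two forms:

* $e'=a_y$ with $y\in A(x)$;
* $e'=\omega^ca_z'$ or $e'=\omega^c\pi a_z'$, where $z<x$ is not intact.

There are $O(q^j)$ candidate words of these forms. Similarly, either $e=a_x$, or $e=a_x'$ with $x$ not intact.

Fix a word for $e$ and a word for $e'$. Let $\mathcal E$ be the event that the step takes place at $e$, that $e'\ne e$ is unexposed, and that the applicable non-intactness conditions hold. This event is known before the step. Put $Y=f(\pi^{ee'})-f(\pi)$. We will show that
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,|Y-w_v(e')|\big]=O(q^{R-j}/L).\tag{$*$}$$
By Lemma 2 and Jensen's inequality, each candidate then contributes $O(q^{2R-2j}/L)$, and the lemma follows.

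*Comparison forest.* Read the words for $\varphi(v)$, $e$ and $e'$, and then read $\pi e$ and $\pi e'$. By Lemma 1 and (1), we may assume that this reading is generic and that $x$ and the relevant $y$ or $z$ are regular. The exceptional event contributes $O(q^{R-j}/L^2)$ to $(*)$.

Extend each component of the resulting forest $F$ to a $d$-regular tree. Call the result $\hat F$, and extend the inclusion of $F$ to a covering map $\hat F\to G$ by following rotations. Let $\hat Y$ be the change in $S_R(\varphi(v))$ when the switch is made in $\hat F$.

On $\mathcal E$ we have $\hat Y=w_v(e')$. When $e=a_x$ and $e'=a_y$, this follows from (3) and (G2). In every other case, (G1) places $e$ or $e'$ in a component without a root. Then $\hat Y=0$ by Lemma 3(a), and $w_v(e')=0$ by regularity and (G1).

*Comparison of $Y$ and $\hat Y$.* Let $\hat I$ be the set of half-edges of $\hat F$ within distance $R-j+K$ of the four switched nodes. It has size $O(q^{R-j})$. On $\mathcal E$, the argument for (S) shows that only $\hat I$ contributes to $\hat Y$, and only its image contributes to $Y$.

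For $h\in\hat I$, extend the reading along the path to $h$ and across its edge. Call $h$ *clean* if the extended reading is generic and its forest $F_h$ is isolated. A clean $h$ has two properties.

1. It contributes to $\hat Y$ exactly what its image contributes to $Y$. Indeed, by isolation, every path of length at most $R$ from $\varphi(v)$ to either end of its edge stays in $F_h$. After the switch, every such path stays in the switched $F_h$. The same is true in $\hat F$.
2. No other element of $\hat I$ has the same image. A path to such an element from the switched nodes would project to a non-backtracking walk of length at most $R$ with both ends in $F_h$. That walk lies in $F_h$, so its lift ends at the node of $h$.

Thus $|Y-\hat Y|$ is at most twice the number of elements of $\hat I$ that are not clean. By Lemma 1, this number has expectation $O(q^{R-j}/L)$, which proves $(*)$. ∎

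### 4.4 A central limit theorem for boundary sizes

Put
$$\eta^2=\frac{d^2+4q}{4dq}\cdot\frac Ln,\qquad W_v=\frac{S_R(\varphi(v))-\mathbb ES_R}{dq^R\eta},$$
and define $W_v'$ likewise in $G'$. Note that $s_n=\alpha_nn\eta$. Write $\Xi_{uv}=\Xi(\operatorname{dist}(u,v))$, with $\Xi_{uv}=0$ for nodes in different trees.

**Proposition 5.** *The vector $(W_v,W_v')_{v\in\mathcal T,\,|v|\le K}$ converges in law to a centered Gaussian vector. The covariance of the coordinates at $u$ and $v$ is $\Xi_{uv}^2$ within either graph, and $\theta\,\Xi_{uv}^2$ between the two graphs.*

*Proof.* We use the Doob martingales of the boundary sizes. They start at $\mathbb ES_R$, because $\pi$ and $\pi'$ are each independent of $\sigma$.

By Lemma 2, each of the $O(\sqrt n)$ steps before the middle stages has expected absolute increment $O(q^R/n)$. The $O(1)$ stages after the middle stages have total variance $O(q^{2R}/n)$. Both parts are negligible on the scale $q^R\eta$.

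In the middle stages, every increment is $O(q^R/\sqrt n)=o(q^R\eta)$. A martingale array whose increments tend uniformly to zero, and whose total conditional variance converges in probability to a constant, is asymptotically normal with that variance [18, Corollary 3.1]. By the Cramér–Wold device, it remains to find the total conditional covariances.

One step contributes $(\tau-1)^{-1}\sum_{e'}\Delta_u(e')\Delta_v(e')$, and similarly with primes. By Lemma 4 and Cauchy–Schwarz, replacing $\Delta$ by $w$ changes the totals by $o(Lq^{2R}/n)$ in $L^1$.

*An identity on the tree.* Let $\chi(x)=\psi_u(x)\psi_v(x)$. We claim that, for $j\ge K$,
$$\sum_{|x|=j+1}\chi(x)=dq^j\,\Xi_{uv}.\tag{4}$$
Suppose that $u$ and $v$ are in the same tree, at distance $\ell$. A non-backtracking random walk from $u$ exits depth $j+1$ outward through $x$ with probability $\psi_u(x)^2/(dq^j)$. So the left side of (4), divided by $dq^j$, is the mean of $\psi_v/\psi_u$ at the exit node. This settles the case $\ell=0$.

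For $\ell\ge1$, the ratio equals $q^{i-\ell/2}$ if the walk follows the path to $v$ for exactly $i$ steps. This has probability $q/d$ for $i=0$, probability $(q-1)/(dq^i)$ for $0<i<\ell$, and probability $q/(dq^\ell)$ for $i=\ell$. The mean is therefore
$$q^{-\ell/2}\,\frac{2q+(\ell-1)(q-1)}d=\Xi(\ell).$$

*Covariance within one graph.* Suppose that $x$ and $y\in A(x)$ are regular. By (G2), round $x$ exposes $\pi a_x$ while $a_y$ is unexposed, and the pair contributes $\lambda_u(x,y)\lambda_v(x,y)$ to $\sum w_uw_v$. By (1), all other pairs in the stage cause an expected error $O(q^{2R}/L^2)$.

Two nodes $x_1<x_2$ of depth $j+1$ contribute in two ways. In round $x_1$ we can take $y=x_2$, and in round $x_2$ we can take any of the $q$ children of $x_1$. By (3) and (4),
$$\begin{aligned}\sum_{|x|=j+1}\sum_{y\in A(x)}\lambda_u\lambda_v
&=q^{2R-2j}\Big(4+\frac{d^2}q\Big)\sum_{x_1<x_2}\chi(x_1)\chi(x_2)\\
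&=(dq^R)^2\Big(\frac{d^2+4q}{2q}\,\Xi_{uv}^2+o(1)\Big).\end{aligned}\tag{5}$$
Divide by $\tau-1\sim dn$ and sum over the $(\frac12+o(1))L$ middle stages. The total is $(dq^R\eta)^2(\Xi_{uv}^2+o(1))$, as required.

*Covariance between the graphs.* By (G2), a regular pair contributes $\lambda_u\lambda_v$ to $\sum w_uw_v'$ if both $x$ and $y$ are intact, and zero otherwise. A node and its parent differ in intactness with probability at most $2\varepsilon=o(1)$. So, up to a negligible error, we obtain the first line of (5) with $\chi(x)$ replaced by $\chi(x)\mathbf 1\{x\text{ intact}\}$.

A node of depth $j+1$ is intact when $\sigma$ fixes $2j+1$ half-edges determined by $\pi$. These are distinct with probability $1-o(1)$. The probability that $\sigma$ fixes $b=O(L)$ given half-edges is $(1-\varepsilon)^b+o(1)$. Since $2\varepsilon L\to t$, we get
$$\mathbb P(x\text{ intact})=e^{-tj/L}+o(1),$$
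uniformly over the middle stages.

For two nodes whose paths from the roots share at most $\sqrt L$ edges, the same calculation gives probability $e^{-2tj/L}+o(1)$ that both are intact. All but a vanishing fraction of pairs are of this kind. Hence
$$\frac1{dq^j}\sum_{|x|=j+1}\chi(x)\mathbf 1\{x\text{ intact}\}-\Xi_{uv}\,e^{-tj/L}\longrightarrow0$$
in $L^2$, uniformly over the middle stages. The contribution of stage $j$ is thus multiplied by $e^{-2tj/L}$. The average of this factor over the middle stages tends to $\int_1^2e^{-ts}\,ds=\theta$. ∎

### 4.5 From boundary sizes to distance centrality

Let $r_*=\lceil L+2\log_qL\rceil$ and
$$\tilde D(u)=\frac1d\sum_{r=0}^{r_*}H_r(u).$$
This equals $D(u)$ whenever the diameter is at most $r_*$.

**Proposition 6.** *There are deterministic $m_n$ such that, for each fixed $v\in\mathcal T$,*
$$\frac{\tilde D(\varphi(v))-m_n}{s_n}+W_v\longrightarrow0\quad\text{in probability}.$$
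*The same holds in $G'$.*

*Proof.* By Section 4.1 it suffices to treat node $1$ of $G$. Run ordinary breadth-first search from it. When all half-edges at distance less than $r$ have been exposed, $U_r=S_r+H_r$ half-edges remain. Write $P_r=(U_r,H_r)$. On the cone $0\le H\le U$, define
$$\Phi(U,H)=\big(H^2/U,\ H(H/U)^d\big),\qquad\Phi(0,0)=(0,0).$$

*One layer.* We claim that, when $U_r>0$,
$$\mathbb E\big[\|P_{r+1}-\Phi(P_r)\|_1\mid\text{past}\big]\le C\big(1+S_r/\sqrt{U_r}\big).\tag{6}$$
Drop the index $r$. The next layer is found by pairing the $S$ boundary half-edges. An outer half-edge avoids them with probability $(H-1)/(U-1)$. All $d$ half-edges of an outer node avoid them with probability $(H/U)^d+O(1/U)$. So the conditional mean of $P_{r+1}$ is $\Phi(P_r)+O(1)$.

Apply Lemma 2 to each coordinate, with $B=O(1)$, $m=O(S)$ and at most $S$ steps. If $S\le U/4$, then $\tau\ge U/2$ and the variance is $O(S^2/U)$. If $S>U/4$, the variance is $O(S)$, which is again $O(S^2/U)$. This proves (6).

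*The layers beyond $R$.* Let $M=r_*-R=O(\log L)$. For $0\le i\le M$, put
$$\gamma_i=\beta(q^i-1)=O(L^6),\qquad Q_i(U,H)=H(H/U)^{\gamma_i},$$
with $Q_i(0,0)=0$. The $\gamma_i$ are integers satisfying $\gamma_{i+1}=d+q\gamma_i$. Hence $Q_0=H$ and $Q_i\circ\Phi=Q_{i+1}$.

With $S=U-H$, both partial derivatives of $Q_i$ are bounded in absolute value by
$$(\gamma_i+1)(H/U)^{\gamma_i}\le\min\{\gamma_i+1,\ U/S\}.$$
It follows that, for $P=(U,H)\ne0$ and any $P'$ in the cone,
$$|Q_i(P')-Q_i(P)|\le C\min\{L^6,U/S\}\,\|P'-P\|_1.\tag{7}$$
To check the bound involving $U/S$, let $\delta=\|P'-P\|_1$. If $\delta<S/4$, the ratio $U/S$ grows by at most a factor $5/3$ along the segment. Otherwise, both values of $Q_i$ lie in $[0,U+\delta]$, and $U+\delta\le5\delta U/S$.

If $H_r=0$, then $P_{r+1}=\Phi(P_r)=0$. Otherwise, the ratio $U/S$ at $\Phi(P_r)$ is at most $U_r/S_r$, because $\Phi$ raises $H/U$ to the power $q$. So (6) and (7) give
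$$\mathbb E|Q_i(P_{r+1})-Q_{i+1}(P_r)|\le C(L^6+\sqrt N)=O(\sqrt n).$$
Telescoping yields $\mathbb E|H_{R+i}-Q_i(P_R)|=O(i\sqrt n)$. The sum of these errors over $i\le M$ is $O(M^2\sqrt n)=o(s_n)$.

By (2), the sum $\sum_{r<R}H_r$ has standard deviation $O(q^R\sqrt{L/n})=o(s_n)$. Therefore
$$d\tilde D(1)=\sum_{r<R}\mathbb EH_r+\Psi(S_R,H_R)+o_{\mathbb P}(s_n),\tag{8}$$
where
$$\Psi(S,H)=\sum_{i=0}^MH(1+S/H)^{-\gamma_i}.$$

*Linearization.* Suppose that $S\sim dq^R$ and $H\sim N$, and put $\zeta=S/H\sim q^R/n$. Then $\partial_H\Psi=O(M)$, and
$$-\zeta\,\partial_S\Psi=\sum_{i=0}^M\gamma_i\zeta\,(1+\zeta)^{-\gamma_i-1}=\alpha_n+o(1).$$
For the last equality, set $\xi_i=\beta q^{R+i}/n$, so that $\xi_0\to0$ and $\xi_M\to\infty$. For fixed $\delta>0$, the boundedly many terms with $\xi_i\in[\delta,1/\delta]$ equal $\xi_ie^{-\xi_i}+o(1)$. The remaining terms, both here and in $\alpha_n$, sum to $O(\delta)$.

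Define $m_n$ by $dm_n=\sum_{r<R}\mathbb EH_r+\Psi(\mathbb ES_R,\mathbb EH_R)$. By (2), (8) and the mean value theorem,
$$\tilde D(1)-m_n=-\alpha_n\,n\,\frac{S_R-\mathbb ES_R}{dq^R}+o_{\mathbb P}(s_n).$$
Since $s_n=\alpha_nn\eta$, this is the claim. ∎

### 4.6 Proofs of the theorems

**Local convergence in Theorems 1 and 3.** Since $\varepsilon\to0$, with high probability $\varphi$ and $\varphi'$ agree up to depth $K$ and identify each copy of $\mathbb T_K$ with the ball around its root. By Propositions 5 and 6, the normalized values of $\tilde D$ on these two balls, in $G$ and $G'$, converge in law to two independent copies of the pair in Theorem 3.

The nodes are exchangeable. So the empirical average of $g$ has mean tending to the stated limit, and second moment tending to its square. It therefore converges in probability.

The pairing $\pi$ gives a simple graph with probability bounded away from zero, and conditioned on this the graph is uniform [17]. Convergence in probability survives the conditioning.

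Any loop or double edge of $G'$ that is absent from $G$ uses a half-edge moved by $\sigma$. The pairing $\pi'$ is independent of $\sigma$ and has $O(1)$ loops and double edges in expectation, so this occurs with probability $O(\varepsilon)$. Thus $G'$ is also simple with high probability.

Finally, a uniform simple $d$-regular graph has diameter at most $L+\log_qL+O(1)$ with high probability [6]. Hence the probability that either pairing gives a simple graph of diameter greater than $r_*$ tends to zero. We may therefore replace $\tilde D$ by $D$ in both graphs. ∎

**Theorem 2.** For $\ell\ge1$ we have $\Xi(\ell)\le\Xi(1)^\ell<1$, so the values of $X$ are almost surely distinct. Theorem 1 therefore applies to events defined by the order of the values in a ball. In particular, only $o_{\mathbb P}(n)$ nodes have a tie within distance $2$.

Let $u_1,\dots,u_d$ be the neighbors of $o$, and put $Z_i=X_o-X_{u_i}$. Then $|\mathcal F|/n$ tends to the probability that all $Z_i$ are positive. From $\Xi(1)^2=4q/d^2$ and $\Xi(2)=(3q-1)/(dq)$ we get
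$$\operatorname{Var}Z_i=\frac{2(q-1)^2}{d^2},\qquad
\operatorname{Cov}(Z_1,Z_2)=1-2\,\Xi(1)^2+\Xi(2)^2=\frac{(q-1)^2(q^2-4q+1)}{d^2q^2}.$$
The correlation is $\rho_d$, so the limit is $p_d$. It is positive because the vector is nondegenerate: $\rho_d<1$ and $1+q\rho_d=(q-1)^2/(2q)>0$.

Independent scores would give correlation $\frac12$ and probability $1/(d+1)$. Since $\rho_d<\frac12$, Slepian's inequality gives $p_d\le1/(d+1)$. For $d=3$ we have $\rho_3=-\frac38$, and the trivariate orthant formula $\frac18+\frac3{4\pi}\arcsin\rho$ gives $p_3$.

In the absence of ties, all neighbors of a follower are leaders, and the one with the smallest $D$ claims it. Apply Theorem 1 with $K=2$. The density of seeded communities tends to
$$\kappa_d=\mathbb P\big(o\text{ is the lowest neighbor of some local maximum of }X\big).$$
Each seeded community contains between $1$ and $d$ followers, so $p_d/d\le\kappa_d\le p_d$. ∎

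**The overlap in Theorem 3.** By local convergence, $|\mathcal F\cap\mathcal F'|/n$ tends to the probability that two $\theta$-correlated copies of $(Z_i)$ both lie in the positive orthant. Let $J_i$ be the degree-$i$ part of the Hermite expansion of the indicator of this orthant. The probability equals $\sum_{i\ge0}\theta^i\|J_i\|_2^2$.

The indicator is not constant, so this sum increases strictly from $p_d^2$ at $\theta=0$ to $p_d$ at $\theta=1$. Finally, $\theta=\int_1^2e^{-ts}\,ds$ is strictly decreasing in $t$. ∎

## 5 Discussion and conclusion

A local maximum of distance centrality need not reflect any local structure. On a random regular graph of fixed degree, a positive fraction of the nodes are local maxima, and cycles of logarithmic length decide which ones.

Theorem 3 also gives a scale for a perturbation test in the spirit of [4]. A true loyal follower remains a local maximum as long as its closed neighborhood is a clique and the graph is connected, by the argument of [1]. In a network of bounded degree, $k$ swaps that preserve connectivity therefore remove only $O(k)$ true followers. When $n/\log n\ll k\ll n$, almost all of any linear-sized set of true followers survive. Among the followers of a random regular graph, the surviving proportion tends to $p_d$, which is the chance level.

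These results are asymptotic. Our bounds on the neglected terms improve on the main term only by a power of $\log n$, so the constants may be approached slowly. It would be interesting to find the rate of convergence, and to determine what happens when $d$ grows with $n$.

## References

[1] D. Shah and T. Zaman, "Community detection in networks: The leader-follower algorithm", arXiv:1011.0774, 2010.

[2] D. Parthasarathy, D. Shah and T. Zaman, "Leaders, followers, and community detection", later version of arXiv:1011.0774.

[3] R. Guimerà, M. Sales-Pardo and L. A. N. Amaral, "Modularity from fluctuations in random graphs and complex networks", *Phys. Rev. E*, 70:025101, 2004.

[4] B. Karrer, E. Levina and M. E. J. Newman, "Robustness of community structure in networks", *Phys. Rev. E*, 77:046119, 2008.

[5] I. Benjamini, G. Kalai and O. Schramm, "Noise sensitivity of Boolean functions and applications to percolation", *Publ. Math. IHÉS*, vol. 90, 1999.

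[6] B. Bollobás and W. Fernandez de la Vega, "The diameter of random regular graphs", *Combinatorica*, vol. 2, pp. 125–134, 1982.

[7] R. van der Hofstad, G. Hooghiemstra and P. Van Mieghem, "Distances in random graphs with finite variance degrees", *Random Structures & Algorithms*, vol. 27, pp. 76–123, 2005.

[8] I. Tishby, O. Biham, R. Kühn and E. Katzav, "The mean and variance of the distribution of shortest path lengths of random regular graphs", *J. Phys. A*, vol. 55, 2022.

[9] D. Lev-Ari, O. Biham and E. Katzav, "The distribution of eccentricities in random regular graphs", arXiv:2607.14799, 2026.

[10] B. Bollobás, "Distinguishing vertices of random graphs", *Ann. Discrete Math.*, vol. 13, 1982.

[11] E. Mossel and N. Sun, "Shotgun assembly of random regular graphs", arXiv preprint, 2015.

[12] T. S. Evans and B. Chen, "Linking the network centrality measures closeness and degree", *Communications Physics*, vol. 5, 2022.

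[13] G. Exarchakos, R. van der Hofstad, O. Nagy and M. Pandey, "Bringing order to network centrality measures", arXiv:2601.16236, 2026.

[14] Y. Elon, "Gaussian waves on the regular tree", arXiv:0907.5065, 2009.

[15] Á. Backhausz and B. Szegedy, "On the almost eigenvectors of random regular graphs", *Ann. Probab.*, vol. 47, 2019.

[16] Y. He, J. Huang and H.-T. Yau, "Gaussian waves and edge eigenvectors of random regular graphs", arXiv:2502.08897, 2025.

[17] N. C. Wormald, "Models of random regular graphs", in *Surveys in Combinatorics*, Cambridge University Press, pp. 239–298, 1999.

[18] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.
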